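# Sharp tail exponents for the iterates of an online pairwise learning algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Lei showed that the iterates of the Online Pairwise lEaRning Algorithm (OPERA) are bounded with high probability, up to a power of $\log(T/\delta)$ that diverges as the step size exponent $\theta$ decreases to $1/2$. We find the optimal power in their setting: bounded outputs, $\theta\in(1/2,1)$, and a minimizer of the generalization error in the reproducing kernel Hilbert space (RKHS). With probability $1-\delta$, the whole trajectory stays in a ball of radius $O(\log^q(e/\delta))$. Here $q=\frac{1-\theta}{1+\theta}$ in general, and $q=\frac{1-\theta}{2}$ if the minimizer is the pairwise regression function. Examples show that both exponents are optimal. The resulting last-iterate rate $T^{-(1-\theta)}\log^{2q}(e/\delta)$ is sharp in the worst case when $\log(e/\delta)$ lies between a power of $\log T$ and $T^{2\theta-1}/\log T$. For uniform inputs and periodic Sobolev kernels with finitely many frequencies removed, we determine the tail exponent for every distribution in this setting. An arbitrarily small misspecification changes it.

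*Keywords:* Pairwise learning, Online learning, Lower bounds, Misspecification, Reproducing kernel Hilbert space

## 1. Introduction

In ranking, metric learning and AUC maximization, a model is judged on pairs of examples. A basic problem of this kind is to predict the difference $y-\tilde y$ of two outputs from the inputs $(x,\tilde x)$ under the least squares loss. For examples that arrive one at a time, Ying and Zhou [15] proposed OPERA. It pairs each new example with all earlier ones and takes a gradient step in an RKHS.

OPERA uses neither a projection nor a regularizer, so its analysis depends on how large the iterates become. For step sizes proportional to $t^{-\theta}$, their norms are always $O(t^{(1-\theta)/2})$ [15]. Chen and Lei [2] improved this by an induction on the radius. For $\theta\in(1/2,1)$ they proved that, with probability $1-\delta$,
$$
\max_{t\le T}\|f_t\|_K=O\Big(\log^{\lceil\frac{1-\theta}{2\theta-1}\rceil}(T/\delta)\,\log T\Big).\tag{1.1}
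$$
From this they derived learning rates of order $T^{-(1-\theta)}$, up to further logarithms. The best rates require $\theta$ near $1/2$, which is where the exponent in (1.1) blows up. Notably, (1.1) assumes only that the generalization error has a minimizer in the RKHS. The minimizer need not be the pairwise regression function, so the model may be misspecified.

This paper determines how far (1.1) can be improved. The dependence on $T$ can be removed, and the optimal exponent of $\log(1/\delta)$ is $\frac{1-\theta}{1+\theta}$. For $\theta=0.51$, this replaces $25$ by a number below $1/3$. For well-specified models the optimal exponent is $\frac{1-\theta}{2}$, so the weak assumption of [2] has a price. Every exponent strictly between the two is the exact exponent of some fixed kernel and distribution.

Informally, an iterate needs $n\approx R^{2/(1-\theta)}$ steps to reach norm $R$. In a well-specified model the noise must be biased throughout these steps, which has probability $e^{-\Theta(n)}$. In a misspecified model, the minimizer may be held in place by a set of inputs of small measure $p$. It is then enough that this set is not sampled, which has probability about $e^{-pn}$. Our analysis shows that a Nash inequality for the RKHS controls how small $p$ can be.

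## 2. Main results

Let $\mathcal X\subset\mathbb R^d$ be compact and $\mathcal Z=\mathcal X\times[-M,M]$ with $M>0$. The examples $z_t=(x_t,y_t)$ are drawn independently from a probability measure $\rho$ on $\mathcal Z$ with marginal $\rho_{\mathcal X}$. Let $K$ be a Mercer kernel on $\mathcal X^2$ with RKHS $\mathcal H_K$, and let $\kappa>0$ satisfy $\|K_{(x,\tilde x)}\|_K\le\kappa$ for all $x,\tilde x$. OPERA sets $f_1=f_2=0$ and
$$
f_{t+1}=f_t-\frac{\gamma_t}{t-1}\sum_{j=1}^{t-1}\big(f_t(x_t,x_j)-y_t+y_j\big)K_{(x_t,x_j)},\qquad t\ge2.\tag{2.1}
$$
As in [2], we take $\gamma_t=t^{-\theta}/\mu$ with $\theta\in(1/2,1)$ and $\mu\ge\kappa^2$. We also assume throughout that the generalization error
$$
\mathcal E(f)=\iint\big(f(x,\tilde x)-y+\tilde y\big)^2d\rho(z)\,d\rho(\tilde z)
$$
has a minimizer $f^*$ over $\mathcal H_K$, and we fix $B\ge\|f^*\|_K$.

Put $f_\rho(x)=\mathbb E[y\mid x]$ and $\widetilde f_\rho(x,\tilde x)=f_\rho(x)-f_\rho(\tilde x)$. The problem is *well-specified* if $f^*=\widetilde f_\rho$ almost everywhere, and *misspecified* otherwise. We study
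$$
R_\infty=\sup_{t\in\mathbb N}\|f_t\|_K
$$
over two classes of problems, each with its own exponent:
$$
\text{(a) all problems, }\ q=\frac{1-\theta}{1+\theta};\qquad\quad\text{(b) well-specified problems, }\ q=\frac{1-\theta}{2}.
$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\theta,\mu,\kappa,M,B$ and may change from line to line. The symbol $\asymp$ denotes equality up to such constants.

Our first theorem, proved in Section 4.3, gives the upper bounds.

**Theorem 1.** *Let $\delta\in(0,1)$ and $u=\log(e/\delta)$. In each of the cases (a) and (b), with probability at least $1-\delta$,*
$$
R_\infty\le Cu^q.\tag{2.2}
$$
*Moreover, for each $T\ge2$, with probability at least $1-\delta$,*
$$
\mathcal E(f_{T+1})-\mathcal E(f^*)\le Cu^{2q}\Big(T^{-(1-\theta)}+uT^{-\theta}\log T\Big).\tag{2.3}
$$

For $u\le T^{2\theta-1}/\log T$, the right-hand side of (2.3) has order $u^{2q}T^{-(1-\theta)}$. The next theorem, proved in Section 4.4, gives matching examples.

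**Theorem 2.** *Fix $\theta,\mu,\kappa,M$ as above and one of the cases (a) and (b). Suppose that $T\ge2$ and $u=\log(e/\delta)$ satisfy*
$$
C(\log T)^{1/q}\le u\le T^{(1+\theta)/2}.\tag{2.4}
$$
*Then the chosen class contains a problem with $\mathcal X\subset\mathbb R^2$ and $f^*=0$ for which, with probability greater than $\delta$,*
$$
\|f_{T+1}\|_K\ge cu^q\qquad\text{and}\qquad\mathcal E(f_{T+1})-\mathcal E(f^*)\ge cu^{2q}T^{-(1-\theta)}.
$$

Taking $T=\lceil u^2\rceil$ shows that (2.2) is sharp, up to a constant factor, for every sufficiently small $\delta$.

The distributions in Theorem 2 depend on $T$ and $\delta$. We now turn to fixed problems. Let $\mathcal X=[0,1]^d$ and $s>d/2$, and let $\Lambda\subset\mathbb Z^d$ be a finite set with $0\in\Lambda=-\Lambda$. Define
$$
\begin{aligned}
G(x,x')&=\sum_{k\in\mathbb Z^d\setminus\Lambda}|k|^{-2s}\cos\big(2\pi k\cdot(x-x')\big),\\
K\big((x,\tilde x),(x',\tilde x')\big)&=G(x,x')-G(x,\tilde x')-G(\tilde x,x')+G(\tilde x,\tilde x').
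\end{aligned}\tag{2.5}
$$
With this kernel, OPERA learns a periodic Sobolev scoring function with no frequencies in $\Lambda$. The following classification is proved in Section 4.5.

**Theorem 3.** *Let $K$ be given by (2.5). Let $\rho$ be any distribution on $\mathcal Z$ with uniform marginal for which $f^*$ exists. The following hold for all sufficiently large $R$, with constants that may also depend on $K$ and $\rho$.*

1. *If the problem is well-specified and $y=f_\rho(x)$ almost surely, then $R_\infty\le2\|f^*\|_K$ almost surely.*
2. *If it is well-specified and $\mathbb P(y\ne f_\rho(x))>0$, then*
$$-\log\mathbb P(R_\infty>R)\asymp R^{\frac2{1-\theta}}.$$
3. *If it is misspecified, then*
$$-\log\mathbb P(R_\infty>R)\asymp R^{\frac2{1-\theta}-\frac{2d}{2s+d}}.$$

For example, take $d=1$, $\Lambda=\{0,\pm1\}$ and labels $y=\pm1$ with $f_\rho(x)=b\cos2\pi x$, where $|b|\le1$. Then $f^*=0$ for every $b$. The tail exponent is $\frac2{1-\theta}$ for $b=0$, and it is $\frac2{1-\theta}-\frac2{2s+1}$ for every $b\neq0$. As $s$ ranges over $(1/2,\infty)$, the latter fills the interval $\big(\frac{1+\theta}{1-\theta},\frac2{1-\theta}\big)$. Hence neither value of $q$ in (2.2) can be lowered, even if $C$ may depend on $K$ and $\rho$ in an arbitrary way.

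The upper bounds on the tails rest on the next proposition, proved in Section 4.2. Write $\|g\|_1$ for the norm in $L^1(\rho_{\mathcal X}\times\rho_{\mathcal X})$. We say that a *Nash inequality* (after [11]) holds with exponent $\alpha\in[0,1]$ and constant $D$ if
$$
\|g\|_\infty\le D\|g\|_K^{\alpha}\|g\|_1^{1-\alpha}\qquad\text{for all }g\in\mathcal H_K.\tag{2.6}
$$
It always holds with $\alpha=1$ and $D=\kappa$.

**Proposition 4.** *Suppose that (2.6) holds, or that the problem is well-specified, in which case put $\alpha=0$ and $D=1$. Then, with constants that may also depend on $\alpha$ and $D$,*
$$
\mathbb P(R_\infty>R)\le\exp\Big(-cR^{\frac2{1-\theta}-\alpha}\Big)\qquad\text{for all }R\ge C.
$$

## 3. Related work and discussion

**Online pairwise learning.** The closest work is [2], whose Proposition 2 is (1.1). Its Theorem 1 assumes in addition that $\widetilde f_\rho$ lies in the range of $L_K^\beta$ for some $\beta>0$, where $L_K$ is the integral operator of $K$. Under that assumption, $f^*-\widetilde f_\rho$ both belongs to and is orthogonal to the null space of $L_K$, so the problem is well-specified. Thus case (b) of (2.3) improves that theorem for every $\beta$. Our examples for case (b) have $\widetilde f_\rho=0$, so no value of $\beta$ excludes them.

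The error decomposition in Section 4.3 and the passage from $G$ to $K$ in (2.5) are taken from [15]. We treat the reused examples by integrating out the newest one and then applying Rademacher averages, as Kar et al. [6] do. Regularized variants of OPERA are studied in [14].

**Pointwise learning and stochastic approximation.** For pointwise online learning with convex losses having Hölder continuous derivatives, Lei, Shi and Guo [8] obtained a radius of order $\log^{1/2}(T/\delta)$. We use their idea of absorbing the variance of a martingale into the negative drift. Li, Chen and Wang [9] characterized the time-uniform rates of stochastic gradient descent for smooth convex objectives with unbiased sub-Gaussian noise. For the schedules they construct, the whole trajectory stays within a radius of order $\log^{1/2}(1/\delta)$. These results allow more general objectives than ours, whereas for least squares both of our exponents are below $1/3$.

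Chen, Maguluri and Zubeldia [3] proved Weibull-type maximal bounds and impossibility results for contractive stochastic approximation, also starting from a growing deterministic bound. Harvey, Liaw and Randhawa [5] found the optimal dependence on $\delta$ under strong convexity. We assume neither a strict contraction nor strong convexity. Rates faster than $T^{-(1-\theta)}$ are known in expectation for pointwise learning under capacity conditions [4], which we do not impose in Theorems 1 and 2.

Splitting a weighted sum into a head, bounded deterministically, and a tail, bounded by concentration, is classical [10]. Rare inputs of high leverage also underlie the lower bounds of [13] for misspecified batch least squares. We know of no earlier result that identifies the exponents above or relates them to (2.6).

Theorems 1 and 2 also hold for pointwise online least squares, started at $t=2$. Indeed, Sections 4.2 and 4.3 use only the properties of the recursion listed in Section 4.1. The pointwise algorithm is the case in which the kernel and the residual do not depend on the second example. The sequence $w_t^\circ$ in Section 4.4 is exactly the pointwise iterate.

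## 4. Proofs

### 4.1. Preliminaries

At step $t$ we abbreviate $\frac1{t-1}\sum_{j=1}^{t-1}$ by $\operatorname{Av}_j$. Let $\mathcal F_t$ be the $\sigma$-algebra generated by $z_1,\dots,z_t$, so that $f_t$ is $\mathcal F_{t-1}$-measurable. Since $\theta\in(1/2,1)$,
$$
S_n:=\sum_{t=2}^n\gamma_t\asymp n^{1-\theta}\quad(n\ge2),\qquad\sum_{t\ge2}\big(\gamma_t^2+\gamma_tt^{-1/2}\big)\le C.\tag{4.1}
$$
Define the residual $r(z,\tilde z)=y-\tilde y-f^*(x,\tilde x)$ and put $\sigma=2M+\kappa B$. By the optimality of $f^*$, with expectations under $\rho\times\rho$,
$$
|r|\le\sigma,\qquad\mathbb E[r(z,\tilde z)g(x,\tilde x)]=0\quad\text{for all }g\in\mathcal H_K.\tag{4.2}
$$
In the well-specified case we have the stronger property $\mathbb E[r\mid x,\tilde x]=0$.

Let $e_t=f_t-f^*$, $v_{tj}=e_t(x_t,x_j)$ and $r_{tj}=r(z_t,z_j)$. Then (2.1) reads
$$
e_{t+1}=e_t+\gamma_t\xi_t,\qquad\xi_t=\operatorname{Av}_j(r_{tj}-v_{tj})K_{(x_t,x_j)}.\tag{4.3}
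$$
We have $\|\xi_t\|_K^2\le\kappa^2\operatorname{Av}_j(\frac32v_{tj}^2+3r_{tj}^2)$ and $\gamma_t\kappa^2\le1$. Expanding the square therefore gives
$$
\|e_{t+1}\|_K^2\le\|e_t\|_K^2+\gamma_t\operatorname{Av}_j\Big(2v_{tj}r_{tj}-\tfrac12v_{tj}^2\Big)+3\kappa^2\sigma^2\gamma_t^2.\tag{4.4}
$$

We use three known inequalities. Below, the $\epsilon_j$ are independent uniform signs.

**Lemma 5.**

(i) ([12, Theorem 3.5]) *If $d_1,\dots,d_m$ are martingale differences in a separable Hilbert space with $\|d_j\|\le b_j$, then for $x>0$, with probability at least $1-2e^{-x}$,*
$$
\max_{k\le m}\Big\|\sum_{j\le k}d_j\Big\|^2\le2x\sum_{j\le m}b_j^2.
$$

(ii) ([1, Theorem 2.1]) *Let $\mathcal G$ be a class of functions on $\mathcal Z$, separable in the uniform norm, with $|h|\le b$ and $\mathbb Eh^2\le V$ for all $h\in\mathcal G$. For $x>0$, with probability at least $1-e^{-x}$,*
$$
\sup_{h\in\mathcal G}\Big(\frac1m\sum_{j\le m}h(z_j)-\mathbb Eh\Big)\le4\,\mathbb E\sup_{h\in\mathcal G}\frac1m\sum_{j\le m}\epsilon_jh(z_j)+\sqrt{\frac{2Vx}m}+\frac{3bx}m.
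$$

(iii) ([7, Theorem 4.12]) *If $\phi_1,\dots,\phi_m:\mathbb R\to\mathbb R$ are $b$-Lipschitz and vanish at $0$, then for bounded $A\subset\mathbb R^m$,*
$$
\mathbb E\sup_{a\in A}\Big|\sum_j\epsilon_j\phi_j(a_j)\Big|\le2b\,\mathbb E\sup_{a\in A}\Big|\sum_j\epsilon_ja_j\Big|.
$$

### 4.2. Boundedness of the iterates

Assume the hypotheses of Proposition 4 and fix $R\ge1$. We shall clip the increments in (4.4) at the level
$$
N=\max\{8\sigma,\ D(8\sigma)^{1-\alpha}\}\,R^\alpha.
$$
Let $[v]$ be the projection of $v\in\mathbb R$ onto $[-N,N]$. Define
$$
H(v)=\begin{cases}v^2/2,&|v|\le4\sigma,\\4\sigma|v|-8\sigma^2,&|v|>4\sigma,\end{cases}\qquad\qquad\psi(v,r)=2[v]r-H([v]).
$$
Let $|r|\le\sigma$. We have $H(v)\le v^2/2$, and $2vr-H(v)$ decreases as $v$ moves away from $[-4\sigma,4\sigma]$. Therefore
$$
2vr-\tfrac12v^2\le\psi(v,r).\tag{4.5}
$$
Also, $\psi$ is $6\sigma$-Lipschitz in $v$, and $|\psi(v,r)|\le6\sigma|[v]|\le6\sigma N$.

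For $g\in\mathcal H_K$ write $\psi_g(z,\tilde z)=\psi(g(x,\tilde x),r(z,\tilde z))$. Clipping may destroy the orthogonality in (4.2). The next lemma shows that, at level $N$, the drift nevertheless stays negative and dominates the second moment.

**Lemma 6.** *If $\|g\|_K\le R$, then $\mathbb E\psi_g^2\le-54\sigma N\,\mathbb E\psi_g$.*

*Proof.* We have $H(v)\ge2\sigma|v|$ for $|v|\ge4\sigma$, and $N\ge8\sigma$. Hence $[v]^2\le\frac N{2\sigma}H([v])$ for every $v$, and so $\psi_g^2\le18\sigma NH([g])$. It thus suffices to show that
$$
2\,\mathbb E\big([g]r\big)\le\tfrac23\,\mathbb EH([g]),\tag{4.6}
$$
since this gives $-\mathbb E\psi_g\ge\frac13\mathbb EH([g])$.

The left-hand side of (4.6) is zero in the well-specified case. By (4.2), it is also zero if $\|g\|_\infty\le N$.

In the remaining case, (2.6) holds and $\|g\|_\infty>N$. This forces $\alpha<1$. The function $g_0=Ng/\|g\|_\infty$ satisfies $\|g_0\|_K\le R$, $\|g_0\|_\infty=N$ and $|g_0|\le|[g]|$. By (2.6),
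$$
\mathbb E|[g]|\ge\|g_0\|_1\ge\Big(\frac N{DR^\alpha}\Big)^{\frac1{1-\alpha}}\ge8\sigma.
$$
Since $H(v)\ge4\sigma|v|-8\sigma^2$ for all $v$, we obtain $\mathbb EH([g])\ge3\sigma\,\mathbb E|[g]|$. Together with $|r|\le\sigma$, this gives (4.6). ∎

The conditional drift at step $t$ depends on all earlier examples, so we control it uniformly over the ball. Put
$$
\eta=\frac1{108\sigma N},\qquad h_g(\tilde z)=\int\big(\psi_g+\eta\psi_g^2\big)(z,\tilde z)\,d\rho(z).
$$

**Lemma 7.** *For $m\in\mathbb N$ and $u\ge1$, with probability at least $1-e^{-u}$,*
$$
\sup_{\|g\|_K\le R}\frac1m\sum_{j\le m}h_g(z_j)\le C\Big(\frac R{\sqrt m}+\frac{Nu}m\Big).
$$

*Proof.* Since $\eta|\psi|\le1/18$, the function $\psi+\eta\psi^2$ is $7\sigma$-Lipschitz in $v$, vanishes at $v=0$, and is at most $\frac{19}{18}|\psi|$ in absolute value. Lemma 6 gives $\mathbb Eh_g\le\frac12\mathbb E\psi_g\le0$. By Jensen's inequality and Lemma 6 again,
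$$
|h_g|\le7\sigma N,\qquad\mathbb Eh_g^2\le\big(\tfrac{19}{18}\big)^2\,\mathbb E\psi_g^2\le-121\sigma N\,\mathbb Eh_g.
$$
Moving the integral over $z$ outside the supremum and using Lemma 5(iii), we get
$$
\mathbb E\sup_{\|g\|_K\le R}\sum_{j\le m}\epsilon_jh_g(z_j)\le14\sigma R\int\mathbb E\Big\|\sum_{j\le m}\epsilon_jK_{(x,x_j)}\Big\|_Kd\rho_{\mathcal X}(x)\le14\sigma\kappa R\sqrt m.
$$

Let $\ell=Nu/m$. For $k\ge1$, let $\mathcal G_k$ consist of the functions $h_g$ with $\|g\|_K\le R$ and
$$
(2^{k-1}-1)\ell\le-\mathbb Eh_g\le2^k\ell.
$$
These classes cover all the functions in question, and they are separable because $\mathcal H_K$ is. Apply Lemma 5(ii) to each nonempty $\mathcal G_k$ with $x=u+k\le2ku$. Outside an event of probability at most $\sum_ke^{-u-k}\le e^{-u}$, for every $k$ and every $h\in\mathcal G_k$,
$$
\frac1m\sum_{j\le m}h(z_j)\le\frac{CR}{\sqrt m}+\ell\Big(1-2^{k-1}+C\sqrt{k2^k}+Ck\Big).
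$$
The last bracket is bounded above uniformly in $k$. ∎

**Proof of Proposition 4.** Let $\tau$ be the first $t\ge2$ with $\|e_t\|_K>R$. The event $\{t<\tau\}$ belongs to $\mathcal F_{t-1}$. Fix an integer $n\ge2$ and a number $u\ge1$. For $t>n$ put
$$
Y_t=\mathbf 1_{\{t<\tau\}}\operatorname{Av}_j\psi_{e_t}(z_t,z_j),\qquad W_t=\mathbf 1_{\{t<\tau\}}\operatorname{Av}_jh_{e_t}(z_j),\qquad\eta_t=\eta\gamma_t/\gamma_n\le\eta.
$$
We have $|\eta_tY_t|\le1$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ and Jensen's inequality for $\operatorname{Av}_j$ give
$$
\mathbb E\big[e^{\eta_tY_t}\mid\mathcal F_{t-1}\big]\le1+\eta_tW_t\le e^{\eta_tW_t}.
$$
Thus $\exp\big(\sum_{n<t\le k}\eta_t(Y_t-W_t)\big)$, $k\ge n$, is a nonnegative supermartingale starting at $1$. By the maximal inequality for such processes, with probability at least $1-e^{-u}$,
$$
\sum_{n<t\le k}\gamma_t(Y_t-W_t)\le\frac{\gamma_nu}\eta\le CNn^{-\theta}u\qquad\text{for all }k.\tag{4.7}
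$$
Next, for each $t>n$, apply Lemma 7 with $m=t-1$ and with $u+2\log t$ in place of $u$. With probability at least $1-e^{-u}$, for all $k$,
$$
\sum_{n<t\le k}\gamma_tW_t\le C\sum_{t>n}\gamma_t\Big(\frac R{\sqrt t}+\frac{N(u+\log t)}t\Big)\le C\big(R+Nn^{-\theta}(u+\log n)\big).\tag{4.8}
$$

Suppose that (4.7) and (4.8) hold and that $\tau<\infty$. Sum (4.4) over $2\le t<\tau$, using $2vr-v^2/2\le2\sigma^2$ for $t\le n$ and (4.5) for $t>n$. This gives
$$
R^2<\|e_\tau\|_K^2\le C_1\big(n^{1-\theta}+R+Nn^{-\theta}u+Nn^{-\theta}\log n\big),\tag{4.9}
$$
where $C_1$ does not depend on $R$, $n$ or $u$. Now choose
$$
n=\Big\lfloor\Big(\frac{R^2}{4C_1}\Big)^{\frac1{1-\theta}}\Big\rfloor,\qquad u=\frac nN\asymp R^{\frac2{1-\theta}-\alpha}.
$$
For $R\ge C$ we have $n\ge2$, $u\ge\max\{1,\log n\}$ and $R\ge4C_1$. Each of the four terms in (4.9) then contributes at most $R^2/4$, which is a contradiction. Hence $\mathbb P(\sup_t\|e_t\|_K>R)\le2e^{-u}$. Since $R_\infty\le B+\sup_t\|e_t\|_K$, the proposition follows after adjusting the constants. ∎

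### 4.3. Convergence rates

**Proof of Theorem 1.** Take $\alpha=1$ in case (a) and $\alpha=0$ in case (b). In both cases
$$
\frac1q=\frac2{1-\theta}-\alpha.\tag{4.10}
$$
By Proposition 4, there is a radius $R=Cu^q\ge1$ such that $\sup_t\|e_t\|_K\le R$ with probability at least $1-\delta/4$. This proves (2.2).

Let $L=\mathbb E[K_{(x,\tilde x)}\otimes K_{(x,\tilde x)}]$, an operator on $\mathcal H_K$ with $0\preceq L\preceq\kappa^2I$. By (4.2),
$$
\mathcal E(f_{T+1})-\mathcal E(f^*)=\|L^{1/2}e_{T+1}\|_K^2.
$$
Put $m=\lfloor T/2\rfloor+1$ and
$$
\mathcal A_t=\mathbb E[\xi_t\mid\mathcal F_{t-1}]+Le_t,\qquad\mathcal B_t=\xi_t-\mathbb E[\xi_t\mid\mathcal F_{t-1}],\qquad\Omega_t=L^{1/2}\prod_{i=t+1}^T(I-\gamma_iL).
$$
Iterating (4.3) from time $m$ gives
$$
L^{1/2}e_{T+1}=\Omega_{m-1}e_m+\sum_{t=m}^T\gamma_t\Omega_t\mathcal A_t+\sum_{t=m}^T\gamma_t\Omega_t\mathcal B_t.\tag{4.11}
$$
By the spectral theorem,
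$$
\|\Omega_t\|^2\le\sup_{0\le x\le\kappa^2}xe^{-2x\gamma_T(T-t)}\le\frac C{1+\gamma_T(T-t)}.
$$
Since $\gamma_t\le2\gamma_T$ for $t\ge m$, it follows that
$$
\|\Omega_{m-1}\|^2\le CT^{-(1-\theta)},\qquad\sum_{t=m}^T\gamma_t\|\Omega_t\|\le CT^{\frac{1-\theta}2},\qquad\sum_{t=m}^T\gamma_t^2\|\Omega_t\|^2\le CT^{-\theta}\log T.\tag{4.12}
$$

We have
$$
\mathcal A_t=\operatorname{Av}_j\int r(z,z_j)K_{(x,x_j)}\,d\rho(z)-\Big(\operatorname{Av}_j\int K_{(x,x_j)}\otimes K_{(x,x_j)}\,d\rho_{\mathcal X}(x)-L\Big)e_t.
$$
The first term is an average of independent, centered, bounded elements of $\mathcal H_K$. The bracket is such an average in the space of Hilbert–Schmidt operators. Apply Lemma 5(i) to both with $x=3u$, noting that $2e^{-3u}\le\delta/4$ and that $t-1\ge T/3$ for $t\ge m$. With probability at least $1-\delta/2$,
$$
\|\mathcal A_t\|_K\le C(1+\|e_t\|_K)\sqrt{u/T}\qquad\text{for all }m\le t\le T.
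$$

The vectors $\mathbf 1_{\{\|e_t\|_K\le R\}}\mathcal B_t$ are martingale differences of norm at most $CR$. By Lemma 5(i) and (4.12), with probability at least $1-\delta/4$,
$$
\Big\|\sum_{t=m}^T\gamma_t\mathbf 1_{\{\|e_t\|_K\le R\}}\Omega_t\mathcal B_t\Big\|_K^2\le CR^2uT^{-\theta}\log T.
$$

On the intersection of these three events, the squared norms of the terms in (4.11) are at most $CR^2T^{-(1-\theta)}$, $CR^2uT^{-\theta}$ and $CR^2uT^{-\theta}\log T$, respectively. This proves (2.3). ∎

### 4.4. Worst-case lower bounds

**Proof of Theorem 2.** By rescaling the labels and the kernel, and replacing $\mu$ with $\mu/\kappa^2$, we may assume that $M=\kappa=1$ and $\mu\ge1$. Let $\alpha\in\{0,1\}$ be as in (4.10), and set
$$
n=\big\lfloor c_1u^{\frac{2q}{1-\theta}}\big\rfloor,\qquad R=\sqrt{S_n},\qquad\lambda=\frac{c_0}{S_T}.
$$
The constants $c_0,c_1\in(0,1/2]$ are chosen below, and the constant $C$ in (2.4) is chosen last. By (2.4) we may assume that $n$ and $u$ exceed any given constant, that $R\ge\max\{2,\log T\}$, and that $2n\le T$. In particular, $\lambda\le R^{-2}$ and $R\ge cu^q$.

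*Step 1: the problem.* Let $\mathcal X$ be the closed unit disc, and let $K((x,\tilde x),(x',\tilde x'))=\langle x,x'\rangle$. The elements of $\mathcal H_K$ are the functions $f(x,\tilde x)=\langle w,x\rangle$, with $\|f\|_K=|w|$.

Let $v_1,v_2$ be the standard basis and $v_3=(v_1+v_2)/\sqrt2$. We define a random vector $a$. With probability $\lambda$, it is uniform on $\{\pm v_1,\pm v_3\}$. Otherwise it is drawn as follows:

- in case (a), it equals $v_1/R$ with probability $R/(R+1)$ and $-v_1$ with probability $1/(R+1)$;
- in case (b), it is uniform on $\{\pm v_1/R\}$.

Let $y$ be an independent uniform sign, and put $x=ya$. In both cases $\mathbb E[(y-\tilde y)x]=\mathbb Ea=0$, so $f^*=0$. In case (b) the vector $a$ is symmetric, so $x$ is independent of $y$ and the problem is well-specified. In both cases
$$
\mathcal E(f)-\mathcal E(f^*)=\mathbb E\langle w,a\rangle^2\ge\frac\lambda2\big(\langle w,v_1\rangle^2+\langle w,v_3\rangle^2\big)\ge\frac\lambda8|w|^2.\tag{4.13}
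$$

With $\bar y_t=\operatorname{Av}_jy_j$, the iteration (2.1) becomes
$$
w_{t+1}=w_t-\gamma_t\big(\langle w_t,a_t\rangle-1+y_t\bar y_t\big)a_t,\qquad w_2=0.
$$
Let $w_t^\circ$ solve the same recursion without the term $y_t\bar y_t$. The maps $I-\gamma_ta_t\otimes a_t$ are nonexpansive, so
$$
\sup_t|w_t-w_t^\circ|\le Z:=\sum_{t\ge2}\gamma_t|\bar y_t|.
$$
The variable $Z$ is independent of $(a_t)$, and $\mathbb EZ\le C$ by (4.1).

*Step 2: a large second coordinate.* Let $n'$ be the least integer with $\sum_{n<t\le n'}\gamma_t\ge1$. For large $n$ we have $n'-n\le Cn^\theta\le n$, so $n'\le T$. Consider the event
$$
E=\{a_t=v_1/R\text{ for }2\le t\le n,\quad a_t=-v_3\text{ for }n<t\le n'\}.
$$
On $E$ we have $w_{n+1}^\circ=Av_1$, where
$$
A=R\Big(1-\prod_{t=2}^n(1-\gamma_t/R^2)\Big)\in\big[(1-e^{-1})R,\ R\big].
$$
Each step with $n<t\le n'$ moves $w_t^\circ$ along $v_3$ and multiplies $\langle w_t^\circ,v_3\rangle+1$ by $1-\gamma_t$. Therefore
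$$
w_{n'+1}^\circ=Av_1-\Big(1-\prod_{n<t\le n'}(1-\gamma_t)\Big)\Big(\frac A{\sqrt2}+1\Big)v_3.
$$
It follows that $|w_{n'+1}^\circ|\le3R$ and $|\langle w_{n'+1}^\circ,v_2\rangle|\ge\frac12(1-e^{-1})^2R\ge R/6$.

*Step 3: this coordinate persists.* Condition on $E$ and let $t>n'$. The computation leading to (4.4) gives
$$
|w_{t+1}^\circ|^2\le|w_t^\circ|^2+2\gamma_t\langle w_t^\circ,a_t\rangle+3\gamma_t^2.
$$
Since $a_t$ is centered and independent of the past, we get $\mathbb E\big[|w_t^\circ|\,\big|\,E\big]\le CR$.

The second coordinate changes only when $a_t=\pm v_3$, and then by at most $\gamma_t(|w_t^\circ|+1)$. The expected sum of its absolute changes over $n'<t\le T$ is thus at most $C\lambda S_TR=Cc_0R$. Choose $c_0$ so that this is at most $R/24$. By Markov's inequality, $|w_{T+1}^\circ|\ge R/12$ with conditional probability at least $1/2$.

Independently, $Z\le2\mathbb EZ\le R/24$ with probability at least $1/2$, provided $n$ is large. Hence $|w_{T+1}|\ge R/24$ with probability at least $\mathbb P(E)/4$. By (4.13), both inequalities of the theorem hold on this event.

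*Step 4: the probability.* In both cases $-\log\mathbb P(a=v_1/R)\le CR^{-\alpha}$. Also $-\log\mathbb P(a=-v_3)\le C\log T\le CR$, and $n^\theta\asymp n/R^2$. Consequently
$$
-\log\frac{\mathbb P(E)}4\le C\big(nR^{-\alpha}+n^\theta R\big)\le CnR^{-\alpha}\le Cn^{\frac{1-\theta}{2q}}\le C\sqrt{c_1}\,u,
$$
with constants independent of $c_1$. Choose $c_1$ so that the right-hand side is at most $u/2$. Then $\mathbb P(E)/4\ge e^{-u/2}>e^{1-u}=\delta$, because $u>2$. ∎

### 4.5. Tail exponents for Sobolev kernels

The lower bounds in Theorem 3 come from a change of measure. For a distribution $\rho'$ on $\mathcal Z$, write $\mathcal E'$ for the corresponding generalization error. The next lemma holds for every kernel.

**Lemma 8.** *Let $R,A,b\ge1$ and $\Delta>0$. Suppose that $d\rho'/d\rho\le b$, and that some $g\in\mathcal H_K$ with $\|g\|_K\le AR$ satisfies*
$$
\mathcal E'(f)\ge\mathcal E'(g)+\Delta\qquad\text{whenever }\|f\|_K\le R.
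$$
*Then, for examples drawn from $\rho$,*
$$
\mathbb P(R_\infty>R)\ge\tfrac12\exp\big(-CR^{\frac2{1-\theta}}\log b\big),
$$
*where $C$ depends only on $\theta,\mu,\kappa,M,A,\Delta$.*

*Proof.* First run OPERA on examples from $\rho'$, and write $\mathbb P'$ and $\mathbb E'$ for probability and expectation. Let $\tau$ be the first $t\ge2$ with $\|f_t\|_K>R$. Put
$$
\ell_t(f)=\operatorname{Av}_j\big(f(x_t,x_j)-y_t+y_j\big)^2,
$$
so that $f_{t+1}=f_t-\frac{\gamma_t}2\nabla\ell_t(f_t)$. For $t<\tau$, convexity gives
$$
\gamma_t\big(\ell_t(f_t)-\ell_t(g)\big)\le\|f_t-g\|_K^2-\|f_{t+1}-g\|_K^2+CR^2\gamma_t^2.\tag{4.14}
$$

Let $\bar\ell_t$ be the integral of $\ell_t$ over $z_t$. Then
$$
\bar\ell_t(f)-\bar\ell_t(0)=\langle f,Q_tf\rangle_K-2\langle f,\zeta_t\rangle_K,
$$
where $Q_t$ is an average of $t-1$ independent bounded Hilbert–Schmidt operators and $\zeta_t$ is an average of $t-1$ independent bounded elements of $\mathcal H_K$. Replacing them by their means yields $\mathcal E'(f)-\mathcal E'(0)$. Each differs from its mean by at most $C/\sqrt t$ in expected norm. Hence
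$$
\mathbb E'\sup_{\|f\|_K\le R}\big|\bar\ell_t(f)-\bar\ell_t(g)-\mathcal E'(f)+\mathcal E'(g)\big|\le CR^2/\sqrt t.
$$

Multiply (4.14) by the $\mathcal F_{t-1}$-measurable indicator $\mathbf 1_{\{t<\tau\}}$, take expectations and sum over $2\le t\le n$. Using (4.1), we obtain
$$
\Delta S_n\,\mathbb P'(\tau>n)\le\|g\|_K^2+CR^2\sum_{t\ge2}\big(\gamma_t^2+\gamma_tt^{-1/2}\big)\le CR^2.
$$
So $\mathbb P'(\tau\le n)\ge1/2$ for some $n\le CR^{2/(1-\theta)}$. This event depends only on the first $n$ examples. Its probability under $\rho$ is therefore at least $b^{-n}/2$. ∎

**Proof of Theorem 3.** Constants may now depend on $K$ and $\rho$, and $R\ge\max\{1,B\}$ is large. We identify $\mathcal X$ with the torus. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ of functions on $\mathcal X$ refer to Lebesgue measure.

*Step 1: the space.* The RKHS $\mathcal H_G$ consists of the real continuous periodic functions $w$ whose Fourier coefficients vanish on $\Lambda$ and satisfy
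$$
\|w\|_G^2=\sum_k|k|^{2s}|\hat w(k)|^2<\infty.
$$
It contains no nonzero constant. Hence $w\mapsto\widetilde w$, where $\widetilde w(x,\tilde x)=w(x)-w(\tilde x)$, is an isometry onto $\mathcal H_K$ [15, Proposition 1]. For any distribution $\rho'$,
$$
\mathcal E'(\widetilde w)=2\operatorname{Var}_{\rho'}(w-f_{\rho'})+\text{a term independent of }w.\tag{4.15}
$$
Split the Fourier series of $f_\rho$ as
$$
f_\rho=\hat f_\rho(0)+P+w^*,
$$
where $P$ collects the frequencies in $\Lambda\setminus\{0\}$. The space $\mathcal H_G$ is dense among the $L^2$ functions with no frequencies in $\Lambda$. By (4.15), the existence of $f^*$ therefore means that $w^*\in\mathcal H_G$ and $f^*=\widetilde{w^*}$. The problem is well-specified exactly when $P=0$.

*Step 2: upper bounds on the tail.* In case 1 we have $r=0$ almost surely. Then (4.3) and $\gamma_t\kappa^2\le1$ show that $\|e_t\|_K$ is nonincreasing, which proves the claim. In case 2, Proposition 4 applies with $\alpha=0$.

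For case 3, put $\alpha=\frac{2d}{2s+d}$. For $0\neq w\in\mathcal H_G$ and $J>0$, the Cauchy–Schwarz inequality gives
$$
\|w\|_\infty\le\sum_{0<|k|\le J}|\hat w(k)|+\sum_{|k|>J}|\hat w(k)|\le CJ^d\|w\|_1+CJ^{d/2-s}\|w\|_G.
$$
Taking $J^{s+d/2}=\|w\|_G/\|w\|_1$ yields
$$
\|w\|_\infty\le C\|w\|_G^\alpha\|w\|_1^{1-\alpha}.\tag{4.16}
$$
Now $\|\widetilde w\|_\infty\le2\|w\|_\infty$, and $\|w\|_1\le\|\widetilde w\|_1$ because $w$ has mean zero. So (2.6) holds, and Proposition 4 applies.

*Step 3: the lower bound in case 2.* We bias the labels at a high frequency. The function $V_0(x)=\operatorname{Var}(y\mid x)/(2M)$ is nonzero in $L^2$. Fix a real trigonometric polynomial $V\ne0$ with $\|V-V_0\|_2\le\|V\|_2/8$. For $k\in\mathbb N$, let $\chi_k(x)=\cos(2\pi kx^{(1)})$, where $x^{(1)}$ is the first coordinate, and define
$$
d\rho'=\Big(1+\frac{(y-f_\rho(x))\chi_k(x)}{2M}\Big)d\rho.
$$
This is a probability measure with uniform marginal. It satisfies $d\rho'/d\rho\le2$ and $f_{\rho'}=f_\rho+V_0\chi_k$.

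For large $k$, all frequencies of $V\chi_k$ lie outside $\Lambda$ and have length between $k/2$ and $2k$. Moreover, $\|V\chi_k\|_2=\|V\|_2/\sqrt2$. Thus $w_0=w^*+V\chi_k$ satisfies
$$
\|w_0\|_G\le Ck^s,\qquad\operatorname{Var}_{\rho'}(w_0-f_{\rho'})^{1/2}\le\|V\|_2/8.
$$
If $\|w\|_G\le R$, projecting onto the frequencies of length at least $k/2$ gives
$$
\operatorname{Var}_{\rho'}(w-f_{\rho'})^{1/2}\ge\|w-w^*-V\chi_k\|_2-\frac{\|V\|_2}8\ge\frac{\|V\|_2}{\sqrt2}-2R\Big(\frac k2\Big)^{-s}-\frac{\|V\|_2}8.
$$
For $k=\lceil CR^{1/s}\rceil$ with $C$ large, this is at least $\|V\|_2/4$. By (4.15), Lemma 8 applies with $g=\widetilde{w_0}$, $\Delta=\|V\|_2^2/16$, $b=2$ and $A$ independent of $R$. This proves case 2.

*Step 4: the lower bound in case 3.* We remove a small set of inputs, outside which $f_\rho$ can be fitted exactly up to a constant. Define $h$ by
$$
h^{-s-d/2}=A_0R,
$$
where $A_0\ge1$ is a constant chosen below. Until then, all constants are independent of $A_0$.

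Fix an integer $m>2\max_{k\in\Lambda}|k|$ and the grid $\Gamma=\{0,\frac1m,\dots,\frac{m-1}m\}^d$. Fix a smooth even function $\varphi$ on $\mathbb R^d$ that is supported in the unit ball and has integral $1$. Let $\varphi_h$ be the periodization of $h^{-d}\varphi(\cdot/h)$. Its Fourier coefficients are $\hat\varphi(hk)$, and for large $R$ they are at least $1/2$ on $\Lambda$. Define the real functions
$$
P_h(x)=\sum_{k\in\Lambda}\frac{\hat P(k)}{\hat\varphi(hk)}e^{2\pi ik\cdot x},\qquad U(x)=m^{-d}\sum_{\zeta\in\Gamma}P_h(\zeta)\varphi_h(x-\zeta).
$$
The characters indexed by $\Lambda$ are orthogonal on $\Gamma$, so $\hat U(k)=\hat P(k)$ for all $k\in\Lambda$. Also, $|\hat U(k)|\le C|\hat\varphi(hk)|$ for all $k$. Since $\hat\varphi$ decays rapidly, $P-U$ belongs to $\mathcal H_G$ and
$$
\|P-U\|_G^2\le C\sum_k|k|^{2s}|\hat\varphi(hk)|^2\le Ch^{-2s-d}=CA_0^2R^2.
$$
The function $U$ vanishes outside the union $\mathcal S$ of the balls of radius $h$ centered on $\Gamma$. This set has measure
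$$
p\le Ch^d=C(A_0R)^{-\alpha}.
$$
Let $\rho'$ be $\rho$ conditioned on $x\notin\mathcal S$, and let $w_0=w^*+P-U$. Then $\|w_0\|_G\le CA_0R$ and $\operatorname{Var}_{\rho'}(w_0-f_{\rho'})=0$.

We claim that, for a suitable $A_0$ and all large $R$,
$$
\operatorname{Var}_{\rho'}(w-f_{\rho'})\ge\|P\|_2^2/16\qquad\text{whenever }\|w\|_G\le R.\tag{4.17}
$$
Suppose that this fails for some $w$. Then there is a real number $a$ such that $v=w-w^*-a$ satisfies $\|v-P\|_{L^2(\mathcal S^c)}\le\|P\|_2/4$. For small $p$, it follows that
$$
\int_{\mathcal S^c}vP\ge\tfrac12\|P\|_2^2,\qquad\int_{\mathcal S^c}|v|\le2\|P\|_2.
$$
On the other hand, $\int_{\mathcal X}vP=0$, because $v$ and $P$ have no frequency in common. Therefore
$$
I:=\int_{\mathcal S}|v|\ge\frac{\|P\|_2^2}{2\|P\|_\infty}>0,\qquad\|v\|_1\le CI.
$$
Since $w-w^*$ has mean zero, we have $|a|\le\|v\|_1$ and $\|w-w^*\|_1\le2\|v\|_1$. Applying (4.16) to $w-w^*$ and using the lower bound on $I$, we get
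$$
I\le p\|v\|_\infty\le Cp\big(R^\alpha I^{1-\alpha}+I\big)\le CpR^\alpha I\le CA_0^{-\alpha}I.
$$
This is impossible once $A_0$ is large enough, which proves (4.17).

By (4.15), Lemma 8 now applies with $g=\widetilde{w_0}$, $\Delta=\|P\|_2^2/8$ and $b=(1-p)^{-1}$. For large $R$ we have $\log b\le2p\le CR^{-\alpha}$. Hence
$$
\mathbb P(R_\infty>R)\ge\tfrac12\exp\big(-CR^{\frac2{1-\theta}-\alpha}\big),
$$
which completes case 3. ∎

## 5. Conclusion

In the setting of [2], the worst-case radius that contains all OPERA iterates with probability $1-\delta$ has order $\log^{\frac{1-\theta}{1+\theta}}(1/\delta)$ as $\delta\to0$. For well-specified problems it has order $\log^{\frac{1-\theta}2}(1/\delta)$. The Sobolev kernels (2.5) realize every exponent in between.

For the excess generalization error, our upper and lower bounds match when $C(\log T)^{1/q}\le\log(e/\delta)\le T^{2\theta-1}/\log T$. We have not determined its exact dependence on $\delta$ outside this range, nor the leading constants in Theorem 3.
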